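# Robust Learning for Optimal Treatment Decision without a Least False Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a sparse treatment regime under non-polynomial (NP) dimensionality, Shi, Song and Lu (2016) fit a working model for the conditional mean of the response and then regress its residuals on centered treatment–covariate interactions. The working model may be wrong, but their theory requires its fit to converge to a sparse least false parameter. Two questions remain: (i) is the method robust when the fit has no limit and is neither sparse nor stable? (ii) If not, can the same loss give such robustness without sample splitting?

In this paper, we show that the answers are no and yes. Let $w_n$ be the width of the working model, which for normal errors is the largest number of degrees of freedom a fit from the model can have. The two-step estimator can lose root-$n$ consistency once $w_n\gg\sqrt n$. Joint minimization of the loss has the oracle property, with valid plug-in standard errors, for every working model with $w_n=o(n)$ when the contrast and propensity score have bounded sparsity. Growing sparsity is also covered. The conclusion survives an arbitrary search among fits whose loss is within $o(n/w_n)$ of the minimum. Both orders are sharp. In a balanced trial with normal errors, root-$n$ consistency persists up to the exact threshold $w_n/n=1$.

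## 1 Introduction

Personalized medicine seeks rules that assign treatments according to each patient's characteristics. The best rule depends only on the contrast between treatments. The baseline response is often much harder to model than this contrast, so methods that tolerate a wrong baseline model are valuable.

A-learning (Murphy, 2003) is such a method. Lu, Zhang and Zeng (2013) expressed it as least squares in the contrast and a fixed-dimensional working model. Shi, Song and Lu (2016) extended this approach to NP dimensionality and estimated propensity scores, fitting the working model in a separate first step. Their theory assumes that the working model has a sparse least false parameter, which satisfies minimum-signal and irrepresentability conditions. These assumptions concern the approximation of an unknown baseline by a wrong model, and are difficult to justify.

Related assumptions are common when a regression is fitted and used on the same sample. Belloni, Chernozhukov and Hansen (2014) and Bloniarz et al. (2016) require sparsity below $\sqrt n$. Van Lancker, Díaz and Vansteelandt (2024) allow misspecification, assuming ultra-sparsity and convergence of the fit. Guo and Basse (2023) use stability and entropy conditions, and Chen, Syrgkanis and Austern (2022) use leave-one-out stability. Zhao, Witten and Shojaie (2021) justify ordinary intervals when the selected model is asymptotically deterministic.

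Complexity proportional to $n$ has been reached with special structure, including linear least squares (Cattaneo, Jansson and Newey, 2018) and convex penalties with Gaussian designs (Bellec and Zhang, 2023). General learners can be accommodated by changing the procedure, through inversion of randomization tests (Rosenbaum, 2002) or cross-fitting (Chernozhukov et al., 2018; Fava, 2026).

In this paper, we keep the least squares loss and the full sample, and minimize over the working model and the contrast together. The resulting estimator needs only a bound of Glivenko–Cantelli type on the working model. The model can be nonconvex, misspecified and dense, and its fit need not converge. To our knowledge, this is the first normal approximation for the joint least squares estimator at this level of generality. We also identify where it fails, and show that the two-step estimator fails much earlier.

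The main tool is a bound on the Rademacher complexity of the random set of near-minimizers. The principle that random perturbations isolate an optimum goes back to Mulmuley, Vazirani and Vazirani (1987). Integration by parts is used to control a smoothed maximum by Abernethy et al. (2014). Distances between near-minimizers are studied by Caponnetto and Rakhlin (2006) for Donsker classes, Block et al. (2022) for Gaussian perturbations, and Kur, Putterman and Rakhlin (2023) for convex classes. We need to control complexity as well as diameter, because a set of small diameter can still contain a fit strongly correlated with treatment.

Section 2 defines the estimator. Section 3 gives its oracle properties, and Section 4 examines their limits. Section 5 concludes. Technical conditions and proofs are in the Appendix.

## 2 Method

Let $X=(x_1,\dots,x_n)^T$ be a deterministic $n\times p$ design. Consider the model
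$$
Y_i=h_0(x_i)+A_ix_i^T\beta_0+e_i. \tag{2.1}
$$
The treatments $A_i$ are independent Bernoulli variables with means $\pi_i$. The errors are i.i.d. and independent of the treatments, and $h_0$ is unspecified. The optimal regime is $I(x^T\beta_0>0)$.

Write $\mu_i=h_0(x_i)+\pi_ix_i^T\beta_0$. Let $\hat\pi$ be the known or estimated propensity vector, and put $\hat Z=\operatorname{diag}(A-\hat\pi)X$. We use $\|\cdot\|$ for the Euclidean norm and $\circ$ for the componentwise product.

A *working model* consists of a nonempty set of candidate fitted vectors
$$
\mathcal F\subset\{f\in\mathbb R^n:\|f\|\le K\sqrt n\},
$$
with $K$ fixed, and a penalty $J\ge0$. Both may depend on $n$ and the covariates, but not on $A$ or $Y$. For a parametric model $\Phi(\theta)$, take $J(f)$ to be the infimum of the penalty over all $\theta$ with $\Phi(\theta)=f$. Define
$$
Q(f,\beta)=\tfrac12\|Y-f-\hat Z\beta\|^2+J(f)+n\sum_{j=1}^p\rho_\lambda(|\beta_j|),
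\qquad f\in\mathcal F,\quad\|\beta\|_0\le m, \tag{2.2}
$$
where $\rho_\lambda$ is the SCAD or MCP penalty and $m$ limits the size of the regime.

The *two-step estimator* chooses $\tilde f$ to minimize $\frac12\|Y-f\|^2+J(f)$, and then $\tilde\beta$ to minimize $Q(\tilde f,\cdot)$. We study joint minimization instead. Call $(\hat f,\hat\beta)$ a *$\delta_n$-minimizer* if
$$
Q(\hat f,\hat\beta)\le\inf Q+\delta_n
\quad\text{and}\quad
\hat\beta\text{ minimizes }Q(\hat f,\cdot).
$$
The choice among such pairs may depend on all the data in any measurable way.

**Condition 2.1.** The error law does not depend on $n$. It has mean zero, finite variance and a positive differentiable density $g$ whose score $\psi=-g'/g$ is Lipschitz, with constant $L$.

This includes the normal and logistic laws, and Student laws with more than two degrees of freedom. The *width* of the working model is
$$
w_n=\mathrm E\sup_{f\in\mathcal F}\sum_{i=1}^n\psi(e_i)f_i. \tag{2.3}
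$$
For $N(0,\sigma^2)$ errors, $w_n$ is the supremum of the degrees of freedom $\sigma^{-2}\sum_i\operatorname{Cov}(e_i,\hat f_i)$ over all fits with values in $\mathcal F$.

Replacing $\mathcal F$ by its closure and $J$ by its lower semicontinuous envelope preserves $\inf Q$, $w_n$ and every $\delta_n$-minimizer. We make this replacement, so that minima over $f$ are attained.

## 3 Oracle properties

Let $M$ be the support of $\beta_0$ and $s_\beta=|M|$. If no selection is wanted, take $\lambda=0$, $m=p$ and $M=\{1,\dots,p\}$. The subscript $1$ selects coordinates or columns in $M$, and the subscript $2$ selects the rest.

Let $X_\alpha$ contain the $s_\alpha$ columns active in the logistic propensity model. When the propensity score is known, set $s_\alpha=0$ and omit terms involving $X_\alpha$. Conditions A.1–A.3 in Appendix A concern the design, the propensity score and $\rho_\lambda$. None of them involves the working model.

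### 3.1 Rates of convergence

**Theorem 1.** Assume Conditions 2.1 and A.1–A.3, and suppose that
$$
(m+\delta_n)(1+s_\alpha)^2w_n=o(n). \tag{3.1}
$$
Then every $\delta_n$-minimizer satisfies

(a) $\Pr(\hat\beta_2=0)\to1$;

(b) $\|\hat\beta-\beta_0\|=O_p(\sqrt{s_\beta/n})$.

When $\lambda>0$, the support of $\hat\beta$ equals $M$ with probability tending to one.

**Remark 3.1.** For bounded $m$, $s_\alpha$ and $\delta_n$, condition (3.1) is simply $w_n=o(n)$.

### 3.2 Asymptotic distributions

Put $\Delta=\operatorname{diag}\{\pi_i(1-\pi_i)\}$, and define $\hat\Delta$ in the same way from $\hat\pi$. For a deterministic nonzero $u\in\mathbb R^{s_\beta}$, let
$$
c=X_1(X_1^T\Delta X_1)^{-1}u,\qquad
\hat c=X_1(X_1^T\hat\Delta X_1)^{-1}u.
$$
With residuals $\hat e=Y-\hat f-\hat Z\hat\beta$, define
$$
\hat V=\min_{b\in\mathbb R^{s_\alpha}}
\|\hat\Delta^{1/2}(\hat c\circ\hat e-X_\alpha b)\|^2. \tag{3.2}
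$$
In practice one uses the selected columns, which equal $X_1$ and $X_\alpha$ with probability tending to one.

**Theorem 2 (Oracle property).** Under the conditions of Theorem 1, suppose that $\|c\|_\infty=O(\|c\|/\sqrt n)$ and $\|\hat e\|_\infty=o_p(\sqrt n)$. Then
$$
\frac{u^T(\hat\beta_1-\beta_{0,1})}{\sqrt{\hat V}}\xrightarrow{d}N(0,1).
$$

**Remark 3.2.** The two additional assumptions prevent one patient from dominating the estimate. The first holds for every $u$ when $s_\beta$ is bounded. The second concerns the observed residuals. It is automatic if $\mu$ and the members of $\mathcal F$ have entries that are uniformly $o(\sqrt n)$.

**Remark 3.3.** The minimization in (3.2) gives the variance reduction from estimating the propensity score, as does the projection in the matrix $\Sigma_{22}$ of Shi, Song and Lu (2016). Here neither the fit nor the rescaled variance needs a deterministic limit.

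**Remark 3.4.** Suppose that $m$ and $s_\alpha$ are bounded. An analyst may inspect all fits within $o(n/w_n)$ of the minimum and report the one with the most favorable treatment effect. Theorem 2 applies to that choice as well. For a library of $N\ge2$ uniformly bounded fits with $\log N=o(n)$, any tolerance $o(\sqrt{n/\log N})$ is allowed.

### 3.3 The misspecified function

For a bounded set $S\subset\mathbb R^n$, write
$$
\mathcal R(S)=\mathrm E_\varepsilon\sup_{z\in S}\langle\varepsilon,z\rangle,
$$
where $\varepsilon$ is a vector of independent random signs.

**Example 1.** The score is sub-Gaussian by (B.1) below, so a finite model has $w_n\le K\sqrt{2Ln\log|\mathcal F|}$. More generally, symmetrization and truncation give, for every $T>0$,
$$
w_n\le2T\mathcal R(\mathcal F)+2Kn\{\mathrm E(|\psi(e_1)|-T)_+^2\}^{1/2}.
$$
Thus $\mathcal R(\mathcal F)=o(n)$ implies $w_n=o(n)$.

For linear working models, the requirement becomes a lower bound on the tuning parameter.

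**Corollary 3.1.** Let $D$ be any deterministic $n\times q$ matrix, $q\ge2$, whose columns have norm at most $\sqrt n$. Use the fits $D\theta$ with $\|D\theta\|\le K\sqrt n$, penalized by $n\sum_j\rho_{\lambda_\theta}(|\theta_j|)$, where this penalty is the lasso, SCAD or MCP. For $\delta_n=O(1)$, Theorems 1 and 2 hold with (3.1) replaced by
$$
\lambda_\theta\gg m(1+s_\alpha)^2\sqrt{\log q/n}.
$$

No sparsity, eigenvalue, irrepresentability or minimum-signal condition is imposed on this working model.

### 3.4 Deviation

For $y\in\mathbb R^n$, define
$$
L_y(f)=\tfrac12\|y-f\|^2+J(f),\qquad
\mathcal F_\delta(y)=\{f\in\mathcal F:L_y(f)\le\min L_y+\delta\}.
$$

**Proposition 1.** Assume Condition 2.1, and let $y=\nu+e$ for any deterministic $\nu$. For every $\delta>0$,
$$
\mathrm E\,\mathcal R\{\mathcal F_\delta(y)\}\le\sqrt{8\delta w_n},
\qquad
\mathrm E\Big[\mathcal R\{\mathcal F_\delta(y)\}-\sqrt{8\delta w_n}\Big]_+^2\le20K^2n.
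$$

**Remark 3.5.** With a known propensity score, $y=Y-\hat Z\beta_0$ is independent of treatment, as in G-estimation (Robins, Mark and Newey, 1992). We show that the joint fit nearly minimizes $L_y$. It therefore belongs to a set that is independent of treatment and, by Proposition 1, has complexity $o(\sqrt n)$. This random set replaces the neighborhood of a least false parameter.

## 4 Limits of robustness

In this section we consider a balanced trial with $p=m=1$, $x_i=2$, known $\pi_i=1/2$ and $\lambda=0$. Thus
$$
Y=\mu+\beta_0Z+e, \tag{4.1}
$$
where the $Z_i$ are independent random signs. Unless stated otherwise, the errors are standard normal, with density $\varphi$.

**Theorem 3.** In (4.1), suppose that $\|\mu\|\le K\sqrt n$ and $w_n<n$. For every working model, every exact joint minimizer and every $x>0$,
$$
\Pr\left\{\sqrt n\,|\hat\beta-\beta_0|>\frac{x}{1-w_n/n}\right\}\le\frac{C}{x^2},
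$$
where $C$ depends only on $K$.

One family of models shows that our thresholds cannot be improved. Divide the patients into $k$ strata of equal size. Let $\mu=0$ and $J=0$, and let $\mathcal F$ consist of the $2^k$ vectors equal to $\gamma$ or $-\gamma$ on each stratum. Then $w_n=2\varphi(0)\gamma\sqrt{kn}$.

**Theorem 4.** For this family, the following statements hold.

(a) Let $\gamma=1$, $k\to\infty$ and $k=o(n)$, and fix $\beta_0\ne0$. The two-step estimator satisfies
$$
\tilde\beta-\beta_0=-\frac{w_n}{n}\left\{\frac{\beta_0}{\sqrt{1+\beta_0^2}}+o_p(1)\right\}.
$$
It is not root-$n$ consistent, whereas Theorem 2 applies to the exact joint minimizer.

(b) In the setting of (a), if $\delta_nw_n/n\to\infty$, then some $\delta_n$-minimizer satisfies $\sqrt n|\hat\beta-\beta_0|\to\infty$ in probability.

(c) Let $k=n$, with $\epsilon=w_n/n>0$ fixed. For the exact joint minimizer, the statistic in Theorem 2 converges to $N\{0,(1-\epsilon)^{-2}\}$ if $\epsilon<1$. If $\epsilon>1$, the estimator is inconsistent.

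(d) Let $k=n$ and $n^{-1/2}\ll\gamma\ll1$, so that $\mathcal R(\mathcal F)=o(n)$. Suppose instead that $\Pr(e_i=0)=1/2$ and $\Pr(e_i=1)=\Pr(e_i=-1)=1/4$. Then the exact joint minimizer satisfies $|\hat\beta-\beta_0|=\gamma/2+O_p(n^{-1/2})$.

**Remark 4.1.** In (a), the number of candidate fits may diverge arbitrarily slowly. Parts (b) and (c) establish sharpness of the tolerance, of the condition $w_n=o(n)$, and of the threshold in Theorem 3. Part (d) shows that some regularity of the error law is necessary.

**Remark 4.2.** The two-step estimator can also fail under Corollary 3.1. In (4.1), take $\mu_i=1$, $K=2$ and $\sqrt n\ll k\ll n/\log n$. Use standardized stratum indicators as the columns of $D$, and let $\lambda_\theta$ be a small multiple of $k^{-1/2}$. With probability tending to one, the first-step SCAD fit equals the stratum means. The usual least squares attenuation then gives $\tilde\beta-\beta_0=-\beta_0k/n+O_p(n^{-1/2})$.

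## 5 Conclusion

When the baseline model is complex or has many comparable fits, it matters whether A-learning is carried out jointly or in two steps. Joint minimization removes the need for a least false parameter and supports ordinary normal inference up to width $o(n)$.

Our results use the independence of errors and treatment in (2.1), and a smooth error density. They concern near-global minimizers. These can be found by convex optimization when $\mathcal F$ and $J$ are convex and $\lambda=0$, but may be expensive to find otherwise. We make no claim about arbitrary local minimizers. The dependence of (3.1) on growing $m$ and $s_\alpha$ has not been shown to be optimal.

## Appendix A. Technical conditions

Throughout the Appendix, $C$ and $\kappa$ are positive constants that do not depend on $n$ and may change between occurrences.

**Condition A.1.** The quantities $\max_{i,j}|x_{ij}|$, $\|X\beta_0\|_\infty$ and $\|\mu\|/\sqrt n$ are bounded. The $\pi_i$ are bounded away from zero and one. Moreover, $\|Xt\|^2\ge\kappa n\|t\|^2$ whenever $\|t\|_0\le2m$.

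**Condition A.2.** Either $\hat\pi=\pi$ and $s_\alpha=0$, or the following holds. We have $\operatorname{logit}\pi_i=x_i^T\alpha_0$, with $1\le s_\alpha=\|\alpha_0\|_0=o(n^{1/3})$ and $\lambda_{\min}(X_\alpha^TX_\alpha)\ge\kappa n$. The estimate satisfies $\operatorname{logit}\hat\pi_i=x_i^T\hat\alpha$, where $\hat\alpha$ depends only on $X$ and $A$, and
$$
\|X(\hat\alpha-\alpha_0)\|=O_p(\sqrt{s_\alpha}).
$$
With probability tending to one, $\hat\alpha$ has the same support as $\alpha_0$ and $X_\alpha^T(A-\hat\pi)=0$.

The second alternative is the usual oracle property of SCAD-penalized logistic regression. Sufficient conditions are given by Fan and Lv (2011).

**Condition A.3.** We have $1\le s_\beta\le m$ and $s_\beta=o(\sqrt n)$. Either $\lambda=0$ and $M=\{1,\dots,p\}$, or the penalty has a fixed shape parameter and
$$
\min_{j\in M}|\beta_{0j}|\gg\lambda\gg\sqrt{(s_\alpha+s_\beta+\log p)/n}.
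$$

## Appendix B. Proof of Proposition 1

Let $\mathbf g(e)=\prod_i g(e_i)$, and apply $\psi$ componentwise. Condition 2.1 gives
$$
\left|\log\frac{\mathbf g(e-v)}{\mathbf g(e)}-\langle\psi(e),v\rangle\right|\le\frac L2\|v\|^2,
\qquad
\mathrm E\exp\langle\psi(e),v\rangle\le\exp(L\|v\|^2/2). \tag{B.1}
$$
The second inequality follows from the first because the likelihood ratio has mean one. In particular, $\mathrm E\psi(e_i)=0$.

We use two standard facts about independent variables $U_i$ and a bounded set $S$.

- **Contraction.** If the $U_i$ are centered, then $\mathrm E\sup_{z\in S}\sum_i d_iU_iz_i$ is nondecreasing in each $d_i\ge0$. Indeed, it is convex in $d_i$ and, by Jensen's inequality, minimized at zero.
- **Concentration.** If $|U_i|\le1$ and $\sup_{z\in S}\|z\|\le R$, then $W=\sup_{z\in S}\langle U,z\rangle$ satisfies
$$
\operatorname{Var}(W)\le4R^2,\qquad
\Pr(W>\mathrm EW+xR)\le e^{-x^2/8}\quad(x>0). \tag{B.2}
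$$
These follow from Theorems 3.1 and 6.10 of Boucheron, Lugosi and Massart (2013).

Fix a measurable minimizer $f^0(y)$ of $L_y$. Let $\xi$ be uniform on $[-1,1]^n$ and independent of $e$. For $\tau>0$, put $f_\tau=f^0(y+\tau\xi)$. Up to a term free of $f$, we have $L_{y+\tau\xi}(f)=L_y(f)-\tau\langle\xi,f\rangle$. Hence every $f\in\mathcal F_\delta(y)$ satisfies
$$
\tau\langle\xi,f-f_\tau\rangle\le L_y(f)-L_y(f_\tau)\le\delta.
$$
Since $\mathrm E|\xi_i|=1/2$, Jensen's inequality yields
$$
\tfrac12\mathcal R\{\mathcal F_\delta(y)\}
\le\delta/\tau+\mathrm E\{\langle\xi,f_\tau\rangle\mid e\}. \tag{B.3}
$$

Set $b_i=\mathrm E(\xi_i\mid e_i+\tau\xi_i)$ and $W=\sup_{f\in\mathcal F}\langle b,f\rangle$. For smooth compactly supported $\phi$, integration by parts first in $\xi_i$ and then in $e_i$ gives
$$
\mathrm E\{\xi_i\phi(e_i+\tau\xi_i)\}
=\frac\tau2\mathrm E\{(1-\xi_i^2)\phi'(e_i+\tau\xi_i)\}
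=\frac\tau2\mathrm E\{(1-\xi_i^2)\psi(e_i)\phi(e_i+\tau\xi_i)\}.
$$
Therefore
$$
b_i=\frac\tau2\mathrm E\{(1-\xi_i^2)\psi(e_i)\mid e_i+\tau\xi_i\}.
$$
Jensen's inequality and contraction imply $\mathrm EW\le\tau w_n/2$. The $b_i$ are independent and bounded by one, so $\operatorname{Var}(W)\le4K^2n$.

Given $e+\tau\xi$, the vector $f_\tau$ is fixed and the coordinates of $\xi-b$ are independent and centered. Thus $\langle\xi-b,f_\tau\rangle$ has conditional mean zero and second moment at most $K^2n$. By (B.3),
$$
\mathcal R\{\mathcal F_\delta(y)\}\le2\delta/\tau+\tau w_n+\zeta,
\qquad
\zeta=2\mathrm E\{W-\mathrm EW+\langle\xi-b,f_\tau\rangle\mid e\}.
$$
Here $\mathrm E\zeta=0$ and $\mathrm E\zeta^2\le20K^2n$. Take $\tau=\sqrt{2\delta/w_n}$, or let $\tau\to\infty$ if $w_n=0$. ∎

## Appendix C. Proof of Theorem 1

**Notation.** Put $a=A-\pi$, $\hat a=A-\hat\pi$ and
$$
H=\Delta X_\alpha(X_\alpha^T\Delta X_\alpha)^{-1}X_\alpha^T,
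\qquad \Gamma=\operatorname{diag}(X\beta_0)H.
$$
Both matrices are zero when $s_\alpha=0$. Define
$$
y=Y-\hat Z\beta_0,\qquad f^0=f^0(y),\qquad r^0=y-f^0,\qquad
\Lambda(f)=L_y(f)-L_y(f^0).
$$
We consider only $f$ with $J(f)<\infty$. By (3.1), we can choose $\delta\ge\delta_n$ such that
$$
m=o(\delta),\qquad \delta(1+s_\alpha)^2w_n=o(n). \tag{C.1}
$$
For $\ell\ge1$, let
$$
S_\ell=\left\{\frac{f-f^0}{\sqrt{n\{\ell+\Lambda(f)/\delta\}}}:f\in\mathcal F\right\}.
$$
Write $\operatorname{rad}(S)=\sup_{z\in S}\|z\|$. If $0\in S$, Khintchine's inequality gives $\operatorname{rad}(S)\le C\mathcal R(S)$.

The following lemmas are proved in Appendix H.

**Lemma 1.** We have $\|\hat\pi-\pi\|=O_p(\sqrt{s_\alpha})$, $\|\hat\pi-\pi\|_\infty=o_p(1)$ and $\|\hat a-(I-H)a\|=o_p(1)$. The law of $(A,y)$ is within $o(1)$ in total variation of its law when
$$
y=\mu+\Gamma a+e. \tag{C.2}
$$

The data are a function of $(A,y)$. We may therefore work under (C.2) in the next three lemmas and in the proofs of Theorems 1 and 2.

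**Lemma 2.** $\mathcal R(S_1)\sqrt{1+s_\alpha}=o_p(1)$.

**Lemma 3.** Let $S=S(y)$ be a bounded set containing zero. Let $c^1,\dots,c^N$ be deterministic vectors with uniformly bounded entries, and put $U_j=\sup_{z\in S}|\langle\hat a,c^j\circ z\rangle|$. Then
$$
\Big(N^{-1}\sum_jU_j^2\Big)^{1/2}\le\mathcal R(S)\,O_p(\sqrt{1+s_\alpha}),
$$
$$
\max_jU_j\le C\mathcal R(S)+\operatorname{rad}(S)\,O_p(\sqrt{1+s_\alpha+\log N}).
$$

**Lemma 4.** Suppose that $v=v(y)$ satisfies $\|v\|\le C$ and $X_\alpha^T\Delta v=0$. Then $\mathrm E\langle a,v\rangle^2=O(1)$, uniformly over such $v$. If also $v^T\Delta v\to1$ and $\|v\|_\infty\to0$ in probability, then $\langle a,v\rangle\xrightarrow{d}N(0,1)$.

The proof of the theorem has three steps.

*Step 1.* We bound the scores uniformly over the working model. Note that $\|r^0\|=O_p(\sqrt n)$. For each column $x^j$ of $X_1$, apply Lemma 4 to $(I-H)^T(x^j\circ r^0)/\|r^0\|$, interpreted as zero if $r^0=0$. Summing second moments and using Lemma 1 gives
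$$
\|\hat Z_1^Tr^0\|=O_p(\sqrt{ns_\beta}).
$$
Lemma 2 and the first bound of Lemma 3, applied to $S_1$, now give
$$
\sup_f\frac{\|\hat Z_1^T(y-f)\|}{\sqrt{ns_\beta\{1+\Lambda(f)/\delta\}}}=O_p(1). \tag{C.3}
$$

Set $\ell=1+s_\alpha+\log p$. We have $\mathcal R(S_\ell)\le\mathcal R(S_1)$ and $\operatorname{rad}(S_\ell)\le2K/\sqrt\ell$. The second bound of Lemma 3, applied to $S_\ell$ and to $\{0,r^0\}$, yields
$$
\sup_f\frac{\|\hat Z^T(y-f)\|_\infty}{\sqrt{n\{\ell+\Lambda(f)/\delta\}}}=O_p(1). \tag{C.4}
$$

*Step 2.* We show that $\hat f$ nearly minimizes $L_y$. Put $t=\hat\beta-\beta_0$, $\hat r=y-\hat f$ and $\hat\Lambda=\Lambda(\hat f)$. The definition of the estimator implies
$$
Q(\hat f,\hat\beta)-Q(\hat f,\beta_0)\le\min(0,\delta-\hat\Lambda). \tag{C.5}
$$
With probability tending to one, $\min_i|\hat a_i|$ is bounded away from zero. On this event $\|\hat Zt\|^2\ge\kappa\|Xt\|^2$. Condition A.1 also gives $\|Xt\|^2\ge\kappa n\|t\|^2$.

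For $\lambda>0$, the penalty is at most $C\lambda^2$ and is constant beyond a fixed multiple of $\lambda$. By Condition A.3, uniformly in $j\in M$,
$$
\rho_\lambda(|\hat\beta_j|)-\rho_\lambda(|\beta_{0j}|)
\ge-C\lambda^2I(|t_j|\ge|\beta_{0j}|/2)\ge-o(1)t_j^2.
$$
For $j\notin M$, use $\rho_\lambda(x)\ge\kappa\min(\lambda x,\lambda^2)$. When $|t_j|>\lambda$, a fraction of the quadratic term supplies a multiple of $n\lambda|t_j|$. Consequently,
$$
Q(\hat f,\hat\beta)-Q(\hat f,\beta_0)
\ge\kappa\{\|Xt\|^2+n\lambda\|t_2\|_1\}-\langle\hat Z^T\hat r,t\rangle. \tag{C.6}
$$
When $\lambda=0$, the same inequality holds with $t_2$ absent.

Since $\|t_2\|_1\le\sqrt m\|t\|$ and $s_\beta\le m$, (C.3) and (C.4) imply
$$
|\langle\hat Z^T\hat r,t\rangle|
\le O_p(1)\left[\left\{\sqrt{s_\beta}+\sqrt{m\hat\Lambda/\delta}\right\}\|Xt\|+\sqrt{n\ell}\,\|t_2\|_1\right].
$$
The last term is absorbed in (C.6), because $\sqrt{n\ell}=o(n\lambda)$. Minimizing the remaining quadratic in $\|Xt\|$ and using $m=o(\delta)$ gives
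$$
\delta-\hat\Lambda\ge-O_p(s_\beta)-o_p(1)\hat\Lambda.
$$
Hence
$$
\Pr(\hat\Lambda\le2\delta)\to1. \tag{C.7}
$$

*Step 3.* By (C.3), (C.4) and (C.7),
$$
\|\hat Z_1^T\hat r\|=O_p(\sqrt{ns_\beta}),\qquad
\|\hat Z^T\hat r\|_\infty=O_p(\sqrt{n\ell}).
$$
Substitute these bounds into (C.6), whose left side is nonpositive. We obtain $\|Xt\|=O_p(\sqrt{s_\beta})$, which proves (b).

Suppose that $\lambda>0$. Then $\|t\|_\infty=o_p(\lambda)$. For any $j\notin M$ with $\hat\beta_j\ne0$, stationarity in that coordinate requires
$$
n\rho_\lambda'(|\hat\beta_j|)
\le\|\hat Z^T(\hat r-\hat Zt)\|_\infty
=O_p(\sqrt{n\ell}+\sqrt{ns_\beta})=o_p(n\lambda).
$$
With probability tending to one, the left side is at least $n\lambda/2$ for every such $j$. This proves (a).

The coordinates in $M$ are nonzero and lie in the flat part of the penalty. Thus, for either choice of $\lambda$, with probability tending to one,
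$$
\hat Z_1^T\hat Z_1t_1=\hat Z_1^T\hat r. \tag{C.8}
$$
∎

## Appendix D. Proof of Theorem 2

Rescale $u$ so that $\|c\|^2=n$. Then $\|c\|_\infty=O(1)$ and $u=X_1^T\Delta c$.

*Step 1.* We derive a linear expansion. Since $c$ is in the column space of $X_1$, (C.8) gives
$$
u^Tt_1=\langle\hat a,c\circ\hat r\rangle
+\sum_i c_i(\Delta_{ii}-\hat a_i^2)(X_1t_1)_i.
$$
The variables $\Delta_{ii}-a_i^2$ are independent, bounded and centered. Their contribution to the sum is at most $O_p(\sqrt{ns_\beta})\|t_1\|=O_p(s_\beta)$. Replacing $a$ by $\hat a$ changes the sum by at most
$$
C\|\hat\pi-\pi\|\,\|X_1t_1\|=O_p(\sqrt{s_\alpha s_\beta}).
$$
Both terms are $o_p(\sqrt n)$.

Lemmas 2 and 3, together with (C.7), give
$$
\|\hat f-f^0\|+|\langle\hat a,c\circ(\hat f-f^0)\rangle|=o_p(\sqrt n). \tag{D.1}
$$
By Lemma 1, it follows that
$$
u^Tt_1=\langle a,z\rangle+o_p(\sqrt n),\qquad z=(I-H)^T(c\circ r^0). \tag{D.2}
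$$

*Step 2.* We bound the variance from below. Put
$$
V=z^T\Delta z=\min_b\|\Delta^{1/2}(c\circ r^0-X_\alpha b)\|^2.
$$
Let $P$ be the Euclidean projection onto the columns of $X_\alpha$, and let $\chi=c\circ\psi(e)$. Then $\|P\chi\|=O_p(\sqrt{s_\alpha})$, and $\|\chi\|^2\le Cn$ with probability tending to one.

Integration by parts gives $\mathrm E\{e_i\psi(e_i)\}=1$. By the weak law of large numbers with bounded weights, $\langle\chi,c\circ e\rangle=n+o_p(n)$. Also, $\langle\chi,c\circ(\mu+\Gamma a)\rangle=O_p(\sqrt n)$.

For any fixed $f_*\in\mathcal F$, contraction bounds the mean of the nonnegative variable $\sup_f\langle\chi,c\circ(f-f_*)\rangle$ by $Cw_n=o(n)$. Moreover, $\langle\chi,c\circ f_*\rangle=O_p(\sqrt n)$. Combining these bounds,
$$
\langle\chi,(I-P)(c\circ r^0)\rangle\ge n-o_p(n).
$$
The Cauchy–Schwarz inequality shows that $V\ge\kappa n$ with probability tending to one.

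*Step 3.* By (D.1) and $\|\hat Zt\|=O_p(\sqrt{s_\beta})$, we have $\|\hat e-r^0\|=o_p(\sqrt n)$. Hence $\|r^0\|_\infty=o_p(\sqrt n)$. Each column of $H$ has squared norm at most $Cs_\alpha/n$, so $\|z\|_\infty=o_p(\sqrt n)$. Apply Lemma 4 to $z/\sqrt V$, taken to be zero if $V=0$. With (D.2), this gives
$$
u^Tt_1/\sqrt V\xrightarrow{d}N(0,1).
$$

Finally,
$$
\hat c-c=X_1(X_1^T\hat\Delta X_1)^{-1}X_1^T(\Delta-\hat\Delta)c
$$
has norm $O_p(\sqrt{s_\alpha})$ and lies in the column space of $X_1$. Condition A.1 therefore gives $\|\hat c-c\|_\infty=O_p(\sqrt{s_\alpha s_\beta/n})=o_p(1)$. It follows that $\|\hat c\circ\hat e-c\circ r^0\|=o_p(\sqrt n)$. Distance to a subspace is Lipschitz, and $\hat\Delta_{ii}/\Delta_{ii}\to1$ uniformly in probability. Thus $\hat V/V\to1$ in probability. ∎

## Appendix E. Proof of Corollary 3.1

Conditions A.1 and A.3 imply $s_\beta\lambda^2=O(1)$. Comparison with $(\theta,\beta)=(0,\beta_0)$ shows that, with probability tending to one,
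$$
\sum_j\min(\lambda_\theta|\hat\theta_j|,\lambda_\theta^2)\le C.
$$
On this event the estimator is also a $\delta_n$-minimizer for the model restricted by this inequality. It suffices to bound the width of the restricted model.

For a nonempty set $B$ of columns of $D$, let $P_B$ project onto their span, and put
$$
\Xi=\max_B\|P_B\psi(e)\|/\sqrt{|B|}.
$$
There are at most $q^j$ sets of size $j$, and each corresponding unit sphere has a $1/2$-net of size at most $5^j$. A union bound and (B.1) give $\mathrm E\Xi\le C\sqrt{\log q}$.

We now use Maurey's random rounding argument. Fix $\theta$ in the restricted model. Independently replace each coordinate with $|\theta_j|<\lambda_\theta$ by $\lambda_\theta\operatorname{sgn}(\theta_j)$ with probability $|\theta_j|/\lambda_\theta$, and by zero otherwise. Writing $\mathrm E'$ for expectation over this rounding, the resulting vector $\theta'$ satisfies
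$$
\mathrm E'\theta'=\theta,\qquad
\mathrm E'\|\theta'\|_0\le C/\lambda_\theta^2,\qquad
\mathrm E'\|D\theta'\|^2\le Cn.
$$
Therefore
$$
\langle\psi(e),D\theta\rangle
\le\Xi\,\mathrm E'\{\|\theta'\|_0^{1/2}\|D\theta'\|\}
\le C\Xi\sqrt n/\lambda_\theta.
$$
Thus $w_n\le C\sqrt{n\log q}/\lambda_\theta$, and (3.1) holds. ∎

## Appendix F. Proof of Theorem 3

Fix $t>0$ and let $b_i=\mathrm E(Z_i\mid e_i-tZ_i)=-\tanh\{t(e_i-tZ_i)\}$.

*Step 1.* We show that $-b_i$ is smaller than $te_i$ in convex order. Both are centered, so it suffices to compare their integrals over upper tails of equal probability.

Let $G$ be the standard normal distribution function. The function $\mathcal I=\varphi(G^{-1})$ is concave and symmetric about $1/2$. The upper tails of $-b_i$ are the events $\{e_i-tZ_i>-z\}$, with probabilities
$$
r=\{G(z+t)+G(z-t)\}/2.
$$
The integral of $-b_i$ over such an event is
$$
\frac12\int_{-t}^t\varphi(z+s)\,ds\le t\mathcal I(\bar r),
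\qquad \bar r=\frac1{2t}\int_{-t}^tG(z+s)\,ds,
$$
by Jensen's inequality. As $s\ge0$ increases, $\{G(z+s)+G(z-s)\}/2$ moves monotonically toward $1/2$. Hence $r$ lies between $\bar r$ and $1/2$, and $t\mathcal I(\bar r)\le t\mathcal I(r)$. The latter is the corresponding tail integral of $te_i$.

Applying the comparison one coordinate at a time gives
$$
\mathrm EW_t\le tw_n,\qquad W_t=\sup_{f\in\mathcal F}\langle-b,f\rangle.
$$

*Step 2.* Put $y=\mu+e$, $F(t)=\min_fL_{y-tZ}(f)$ and $f_t=f^0(y-tZ)$. The error $\hat\beta-\beta_0$ minimizes the locally Lipschitz function $F$. For almost every $t>0$,
$$
F'(t)=nt-\langle Z,y\rangle+\langle Z,f_t\rangle\ge(n-w_n)t-\zeta_t,
$$
where
$$
\zeta_t=\langle Z,y\rangle+W_t-\mathrm EW_t+\langle b-Z,f_t\rangle.
$$
By (B.2) and conditional independence, as in Appendix B, $\mathrm E\zeta_t^2\le Cn$ uniformly in $t$.

If a minimizer belongs to $[v,2v]$, comparison with $F(0)$ implies
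$$
\int_0^{2v}|\zeta_t|\,dt\ge(n-w_n)v^2/2.
$$
The integral has second moment at most $Cnv^2$. This event therefore has probability at most $Cn/\{(n-w_n)^2v^2\}$. Sum over $v=2^jx\sqrt n/(n-w_n)$, $j\ge0$. Replacing $Z$ by $-Z$ treats negative errors. ∎

## Appendix G. Proof of Theorem 4

Let $\zeta_l$ and $\omega_l$ be the sums of $Z_i$ and $e_i$ in stratum $l$, each divided by $\sqrt{n/k}$. They are independent, and $\omega_l$ is standard normal. We use the convention $\operatorname{sgn}(0)=1$.

*(a)* The first-step fit equals $\operatorname{sgn}(\beta_0\zeta_l+\omega_l)$ on stratum $l$. Hence
$$
\tilde\beta-\beta_0=\frac{Z^Te}{n}
-\frac1{\sqrt{kn}}\sum_{l=1}^k\zeta_l\operatorname{sgn}(\beta_0\zeta_l+\omega_l).
$$
The summands are i.i.d. with second moment one. Since $n/k\to\infty$, the central limit theorem and uniform integrability show that their mean tends to $2\varphi(0)\beta_0/\sqrt{1+\beta_0^2}$. The random fluctuations in the display are $O_p(n^{-1/2})=o_p(w_n/n)$.

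*(b)* Since $\delta_nk/w_n\asymp\delta_nw_n/n\to\infty$, choose $\eta\to0$ such that $\eta\sqrt k\to\infty$ and $\eta^2w_n=o(\delta_n)$. The fit $f^0$ equals $\operatorname{sgn}(\omega_l)$ on stratum $l$. Form $\hat f$ by replacing this value with $\operatorname{sgn}(\zeta_l)$ whenever $|\omega_l|\le\eta$. Then
$$
\Lambda(\hat f)\le2\sqrt{n/k}\sum_l|\omega_l|I(|\omega_l|\le\eta)
=O_p(\eta^2w_n)=o_p(\delta_n).
$$
For an exact joint minimizer $(\bar f,\bar\beta)$, Theorem 1 gives
$$
Q(f^0,\beta_0)\le Q(\bar f,\beta_0)
=\inf Q+n(\bar\beta-\beta_0)^2/2=\inf Q+O_p(1).
$$
As $\delta_n\to\infty$, the fit $\hat f$ and its least squares coefficient $\hat\beta$ form a $\delta_n$-minimizer with probability tending to one. On the remaining event, use the exact minimizer.

We have $Z^T(e-f^0)=O_p(\sqrt n)$, while
$$
Z^T(\hat f-f^0)=\sqrt{n/k}\sum_l I(|\omega_l|\le\eta)
\{|\zeta_l|-\zeta_l\operatorname{sgn}(\omega_l)\}.
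$$
The sum has mean of exact order $\eta k$ and variance $O(\eta k)$. Since $\hat\beta-\beta_0=Z^T(e-\hat f)/n$, the error $\sqrt n|\hat\beta-\beta_0|$ has order $\eta\sqrt k\to\infty$ in probability.

*(c)* Put $e_i'=Z_ie_i$. The error $\hat t=\hat\beta-\beta_0$ minimizes
$$
\frac1n\sum_i\left\{\tfrac12(e_i'-t)^2-\gamma|e_i'-t|\right\}. \tag{G.1}
$$
The normal equation gives $|\hat t|\le|\bar e'|+\gamma$, where $\bar e'$ is the sample mean. The criterion converges uniformly on compact sets to an even function with second derivative $1-2\gamma\varphi(t)$.

If $\epsilon>1$, zero is a strict local maximum of this function, so the estimator is inconsistent. If $\epsilon<1$, zero is its unique minimum, and $\hat t$ is consistent. The summands are locally Lipschitz with a square-integrable envelope and are almost surely differentiable at zero. Theorem 5.23 of van der Vaart (1998) therefore gives
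$$
\sqrt n\,\hat t\xrightarrow{d}N\{0,v/(1-\epsilon)^2\},\qquad v=\mathrm E(|e_1|-\gamma)^2.
$$
For $u=1$, we have $n\hat V=\|\hat e\|^2/n\to v$ in probability.

*(d)* Again $|\hat t|\le|\bar e'|+\gamma=o_p(1)$. Let $n_0$ count the zero errors. For $|t|<1$, criterion (G.1) equals, up to a constant,
$$
t^2/2-(1-\gamma)\bar e't-\gamma(n_0/n)|t|.
$$
Its minimizers satisfy $|t|=\gamma n_0/n+(1-\gamma)|\bar e'|=\gamma/2+O_p(n^{-1/2})$. ∎

## Appendix H. Proofs of the lemmas

The matrix $\Delta^{-1/2}H\Delta^{1/2}$ is an orthogonal projection. By Conditions A.1 and A.2, its diagonal entries are at most $Cs_\alpha/n$. Thus $H$ has bounded operator norm, and each column of $H$ or $\Gamma$ has squared norm at most $Cs_\alpha/n$.

*Proof of Lemma 1.* The known-propensity case is immediate. Otherwise, work on the event in Condition A.2 and put $d=X(\hat\alpha-\alpha_0)$. Then $\|d\|=O_p(\sqrt{s_\alpha})$ and $\|d\|_\infty=O_p(s_\alpha/\sqrt n)$, which proves the first two claims. Taylor expansion gives
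$$
\hat\pi-\pi=\Delta d+R,\qquad
\|R\|\le\|d\|_\infty\|d\|=o_p(1).
$$
Since $H\hat a=0$ and $(I-H)\Delta d=0$, we obtain $\hat a=(I-H)a-(I-H)R$.

Now $y=\mu+(\hat\pi-\pi)\circ X\beta_0+e$. Given $A$, this differs from (C.2) by a deterministic shift of norm $o_p(1)$. By (B.1), a shift by $v$ has Kullback–Leibler divergence at most $L\|v\|^2/2$. Apply Pinsker's inequality conditionally on $A$, and average the resulting total variation distance, which is bounded by one. ∎

*Proof of Lemma 2.* Let $\eta=\sqrt{8\delta w_n/n}$, and define
$$
N_j=n^{-1/2}\sup_{\Lambda(f)\le4^j\delta}\langle\varepsilon,f-f^0\rangle\ge0,\qquad j\ge0.
$$
Apply Proposition 1 conditionally on $A$, and (B.2) conditionally on $y$. They give
$$
\mathrm EN_j\le2^j\eta,\qquad \mathrm E(N_j-2^j\eta)_+\le C.
$$
Splitting according to the size of $\Lambda(f)$,
$$
\sup_{z\in S_1}\langle\varepsilon,z\rangle
\le2\sup_{j\ge0}2^{-j}N_j
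\le2\eta+2\sum_{j\ge0}(2^{-j}N_j-\eta)_+.
$$
For $\eta\le1$, this implies
$$
\mathrm E\mathcal R(S_1)\le2\eta+2\sum_{j\ge0}\min(\eta,C2^{-j})\le C\sqrt\eta.
$$
Finally, $\eta(1+s_\alpha)\to0$ by (C.1). ∎

*Proof of Lemma 3.* Replacing $\hat a$ by $a$ changes every $U_j$ by at most $C\operatorname{rad}(S)\|\hat\pi-\pi\|$, which is within both stated bounds. Make this replacement.

Let $P_1$ be the law of $(A,y)$ under (C.2), and $P_0$ its law when $y=\mu+e$. By (B.1),
$$
\operatorname{KL}(P_1\|P_0)\le(L/2)\mathrm E\|\Gamma a\|^2\le Cs_\alpha.
$$
Under $P_0$, the treatments are independent of $S$. Symmetrization, contraction and $0\in S$ give $\mathrm E_0(U_j\mid y)\le C\mathcal R(S)$. Put
$$
T_j=\{U_j-C\mathcal R(S)\}_+/\operatorname{rad}(S),
$$
with $T_j=0$ if $S=\{0\}$. By (B.2), $\mathrm E_0\exp(\kappa T_j^2)\le2$.

Apply the entropy inequality $\mathrm E_1F\le\operatorname{KL}(P_1\|P_0)+\log\mathrm E_0e^F$ to $F=\kappa T_j^2$ and to $F=\kappa\max_jT_j^2$. We obtain
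$$
\mathrm E_1T_j^2\le C(1+s_\alpha),\qquad
\mathrm E_1\max_jT_j^2\le C(1+s_\alpha+\log N).
$$
Both claims follow, using $\operatorname{rad}(S)\le C\mathcal R(S)$ for the first. ∎

*Proof of Lemma 4.* Let $\Gamma^i$ be the $i$th column of $\Gamma$, and put $d_i=\langle\psi(e),\Gamma^i\rangle$. By (B.1), the conditional log odds of $A_i=1$ given $(A_{-i},y)$ equal
$$
\operatorname{logit}\pi_i+d_i+O(\|\Gamma^i\|^2).
$$
Hence $\bar a_i=\mathrm E(a_i\mid A_{-i},y)$ satisfies
$$
\bar a_i=\Delta_{ii}d_i+R_i,\qquad |R_i|\le C(d_i^2+\|\Gamma^i\|^2).
$$
The sub-Gaussian bound in (B.1) gives
$$
\mathrm E\|R\|^2+\mathrm E\sum_i d_i^4
\le C\sum_i\|\Gamma^i\|^4\le Cs_\alpha^2/n\to0.
$$
In particular, the conditional variances $\sigma_i^2=\operatorname{Var}(A_i\mid A_{-i},y)$ satisfy $\max_i|\sigma_i^2-\Delta_{ii}|=o_p(1)$. Since $X_\alpha^T\Delta v=0$, we have $\Gamma\Delta v=0$. The linear terms therefore cancel, and $\langle v,\bar a\rangle=\langle v,R\rangle$.

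Let $T=\langle a,v\rangle$. Write $T_i^1$ and $T_i^0$ for its values with $A_i$ set to one and zero, keeping $y$ fixed. Conditioning on $(A_{-i},y)$ gives
$$
\mathrm E\{T\phi(T)\}
=\mathrm E\sum_i\sigma_i^2v_i\{\phi(T_i^1)-\phi(T_i^0)\}
+\mathrm E\{\phi(T)\langle v,R\rangle\}. \tag{H.1}
$$
The variable $T$ is bounded for each $n$. Taking $\phi(x)=x$ yields $\mathrm ET^2\le C+o(1)(\mathrm ET^2)^{1/2}$, which proves the first claim.

Now let $\phi$ and its first two derivatives be bounded. Then
$$
\phi(T_i^1)-\phi(T_i^0)=v_i\phi'(T)+O(v_i^2).
$$
Under the additional assumptions, $\sum_i\sigma_i^2v_i^2\to1$ and $\sum_i|v_i|^3\to0$ in probability, and both sums are bounded. Thus (H.1) gives $\mathrm E\{T\phi(T)-\phi'(T)\}\to0$. Stein's characterization of the normal law completes the proof. ∎
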